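# Set-Valued Operators T with T and −T Pseudomonotone. Rigidity on Convex Sets and Classification on Open Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a bifunction on a convex subset of a real vector space. Assume that $f$ and $(x,y)\mapsto -f(y,x)$ are pseudomonotone, and that $f(x,\cdot)$ has the sign of an affine function along every segment. We show that if the finite intersection property fails on a single non-empty subset, then $f$ has everywhere the sign of a skew-symmetric biaffine form. We deduce the general form of the non-empty valued operators $T$, on an open convex subset of a locally convex space, for which $T$ and $-T$ are pseudomonotone. In $\mathbb R^n$ this description persists, off an affine set of codimension at least two, if $T$ and $-T$ are only quasimonotone and have non-zero values on a dense set. No continuity of $T$ is assumed. As an application, in barrelled spaces two hypotheses are removed from a result of Aussel and Cotrina on $P$-solutions.

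*Keywords:* Pseudomonotone operators, pseudoaffine maps, finite intersection property, quasi-variational inequalities, non-transitive preferences.

*2020 Mathematics Subject Classification:* 47H05, 47J20, 49J53, 91B08.

## 1. Introduction

Given a bifunction $f$ and a constraint set $Y$, one may look for $z\in Y$ with $f(z,y)\ge 0$ for all $y\in Y$ (the Stampacchia problem), or with $f(y,z)\le 0$ for all $y\in Y$ (the Minty problem). In their study of non-self constraint maps, Aussel and Cotrina [1] solve the Minty problem by means of the finite intersection property. They pass to the Stampacchia problem by assuming that both $f$ and
$$\hat f(x,y):=-f(y,x)$$
are pseudomonotone or, for a set-valued operator, that both $T$ and $-T$ are [1, Corollaries 4.3 and 5.3]; see also [5].

For operators, this two-sided assumption implies the finite intersection property on every convex set. We ask the following question: *which of these operators fail to have the finite intersection property on some non-convex set?* The rotation of the plane by a right angle is one of them. We prove that, up to the signs that define the problem, the only ones are skew-symmetric affine maps. Thus one failure, on a set however small, determines the form of the operator on its whole convex domain.

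Single-valued maps with $T$ and $-T$ pseudomonotone were introduced in [3]. The closest result to ours is that of Bianchi, Hadjisavvas and Schaible [2]: such a map, when defined on *all* of $\mathbb R^n$, has the form $g(x)(Ax+b)$ with $g>0$ and $A$ skew-symmetric. On smaller domains there are other examples, coming from gradients of pseudolinear functions [9]. To our knowledge the case of a proper convex domain, which [2] leaves open, has not been settled. Theorem 4.6 settles it for all open convex domains, for set-valued operators and in any dimension.

A second line of earlier work is Fishburn's representation of non-transitive preferences by skew-symmetric bilinear forms [7]. It rests on axioms of continuity, dominance and symmetry. The first two correspond to our assumptions on $f$, and Theorem 4.1 shows that the third is redundant as soon as there is one preference cycle.

Sections 2 and 3 contain the notation and some elementary lemmas. In Section 4 we prove the main results, first for bifunctions, then for pseudomonotone operators, and then for quasimonotone operators in $\mathbb R^n$. Section 5 gives applications to $P$-solutions and to preferences.

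## 2. Notations and preliminaries

Let $C$ be a non-empty convex subset of a real vector space $E$. A bifunction $f:C\times C\to\mathbb R$ is said

- to be *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le 0$;
- to have the *finite intersection property* on $Y\subset C$ if for all $x_1,\dots,x_k\in Y$ there is $x\in Y$ with $\max_i f(x_i,x)\le0$;
- to have a *cycle* if there are $x_1,\dots,x_k,x_{k+1}=x_1$ in $C$ with $f(x_i,x_{i+1})>0$ for all $i$;
- to be a *skew-symmetric biaffine form* if it is affine in each argument and $f(x,y)=-f(y,x)$.

The bifunction $f$ has a cycle if, and only if, the finite intersection property fails on some non-empty subset of $C$ [4, Proposition 2.1].

Signs take the three values $-1,0,1$. Both $f$ and $\hat f$ are pseudomonotone exactly when
$$\operatorname{sgn}f(x,y)=-\operatorname{sgn}f(y,x)\quad\text{for all }x,y\in C. \tag{1}$$
In this case $f(x,x)=0$.

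Locally convex spaces are assumed to be Hausdorff, and $E^*$ denotes the topological dual. An operator $T:C\rightrightarrows E^*$ is *pseudomonotone* (respectively *quasimonotone*) if $\langle x^*,y-x\rangle\ge0$ (respectively $>0$) implies $\langle y^*,y-x\rangle\ge 0$, for all $x^*\in T(x)$ and $y^*\in T(y)$. Hence $T$ and $-T$ are pseudomonotone exactly when, for all such pairs,
$$\operatorname{sgn}\langle x^*,y-x\rangle=\operatorname{sgn}\langle y^*,y-x\rangle, \tag{2}$$
and they are quasimonotone exactly when
$$\langle x^*,y-x\rangle\,\langle y^*,y-x\rangle\ge0. \tag{3}$$

For affine functions we write $\ell\simeq m$ if $\ell=cm$ for some $c>0$.

**Lemma 2.1.** *Let $\ell,m$ be affine functions, not necessarily continuous, on a topological vector space. If they have the same sign on an open set $U$ and vanish at some point of $U$, then $\ell\simeq m$.*

**Proof.** Take that point as the origin. Both functions become linear, so by homogeneity they have the same sign everywhere. They have the same kernel, and the claim follows. □

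## 3. Sign-affine bifunctions

**Definition 3.1.** A function $g:C\to\mathbb R$ is *sign-affine* if, on each closed segment in $C$, it has the same sign as some affine function. A bifunction $f$ is *sign-affine* if $f(x,\cdot)$ is so for every $x\in C$.

The main example is $f(x,y)=\langle S(x),y-x\rangle$, where $S$ is an arbitrary map.

**Lemma 3.2.** *A sign-affine function $g$ on a polytope $\Pi$ has, on all of $\Pi$, the sign of a single affine function.*

**Proof.** If $g\ge0$ or $g\le 0$, the zero set of $g$ is a possibly empty face of $\Pi$. Faces of polytopes are exposed, so the claim holds.

Otherwise $\{g>0\}$ and $\{g<0\}$ are disjoint, non-empty and convex. Take a non-constant affine function $\ell$ on the affine hull of $\Pi$ that is non-negative on the first set and non-positive on the second.

Suppose that $g(y)>0=\ell(y)$. Every segment of $\Pi$ issuing from $y$ starts inside $\{g>0\}$, so $\ell\ge0$ on $\Pi$. Then $\ell$ vanishes on $\{g<0\}$, and the same argument gives $\ell\le 0$ on $\Pi$, a contradiction. Thus $g>0$ implies $\ell>0$, and likewise $g<0$ implies $\ell<0$.

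Finally, a zero of $g$ is a limit, along segments, of points of each of the two sets. It is therefore a zero of $\ell$. □

**Lemma 3.3.** *Let $f$ be sign-affine and satisfy (1). Write $x\sim y$ if $f(x,y)=0$, and $x\prec y$ if $f(x,y)>0$. If $\sim$ is transitive, then the relation $f(x,y)\ge0$ is a total preorder. In particular, $f$ has no cycle.*

**Proof.** Let $x\prec y\prec z$. There is $m\in\,]x,z[$ with $y\sim m$. If $x\sim z$, then $x\sim m\sim y$, which is false. If $z\prec x$, then $f(z,m)>0>f(z,y)$, so $z\sim w$ for some $w\in\,]y,m[$. Since $w\sim y$, we get $z\sim y$, which is false too. Hence $x\prec z$.

As $\prec$ and $\sim$ are both transitive, each of $x\sim y\prec z$ and $x\prec y\sim z$ excludes $z\prec x$ and $z\sim x$, and so gives $x\prec z$. □

## 4. The structure theorems

### 4.1. Bifunctions on convex sets

Our first result involves no topology.

**Theorem 4.1.** *Let $C$ be a convex subset of a real vector space and $f:C\times C\to\mathbb R$ be a bifunction. Assume that*

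(a) *$f$ and $\hat f$ are pseudomonotone,*

(b) *$f$ is sign-affine,*

(c) *$f$ fails to have the finite intersection property on some non-empty subset of $C$.*

*Then there is a skew-symmetric biaffine form $\omega$ with $\operatorname{sgn}f=\operatorname{sgn}\omega$ on $C\times C$. It is unique up to a positive factor.*

We first treat a homogeneous version. Let $V$ be a finite dimensional space and $\Omega\subset V\setminus\{0\}$ be a non-empty open convex cone. Let $(\ell_x)_{x\in\Omega}$ be linear forms on $V$ such that
$$\operatorname{sgn}\ell_x(y)=-\operatorname{sgn}\ell_y(x)\quad\text{for all }x,y\in\Omega. \tag{4}$$
For a skew-symmetric bilinear form $\omega$ on $V$, put $\omega_x:=\omega(x,\cdot)$ and $\ker\omega:=\{x:\omega_x=0\}$. Recall that the rank of $\omega$ is even.

**Proposition 4.2.** *Assume (4), and that there are $w,p,q\in\Omega$ with*
$$\ell_w(p)=\ell_w(q)=0<\ell_p(q). \tag{5}$$
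*Then there is a skew-symmetric bilinear form $\omega$ on $V$, unique up to a positive factor, such that $\ell_x\simeq\omega_x$ for all $x\in\Omega$.*

The proof uses the following continuation principle.

**Lemma 4.3.** *Assume (4). Let $\omega$ be a skew-symmetric bilinear form that either has rank at least $4$, or has rank $2$ and a kernel meeting $\Omega$. If $\ell_x\simeq\omega_x$ for all $x$ in a non-empty open subset of $\Omega$, then this holds for all $x\in\Omega$.*

**Proof.** Put $Z:=\ker\omega$, $G:=\{x\in\Omega:\ell_x\simeq\omega_x\}$ and $U:=\operatorname{int}G$. By (4), for every $x\in\Omega$ the forms $\ell_x$ and $\omega_x$ have the same sign on $U$. By Lemma 2.1, $x\in G$ whenever $\ker\omega_x$ meets $U$. In particular $Z\cap\Omega\subset G$. For $x\notin Z$, the condition that $\ker\omega_x$ meets $U$ is stable under small changes of $x$. Hence
$$x\in\Omega\setminus Z,\quad y\in U,\quad \omega(x,y)=0\quad\Longrightarrow\quad x\in U. \tag{6}$$

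*Rank $2$.* We have $\ell_z=0$ for $z\in Z\cap\Omega$. By (4), every $\ell_x$ vanishes on $Z\cap\Omega$, and this set spans $Z$. If $x\in\Omega\setminus Z$, then $\ell_x$ vanishes on $Z+\mathbb Rx=\ker\omega_x$. So $\ell_x=c\,\omega_x$, and comparing signs on $U$ gives $c>0$.

*Rank at least $4$.* The set $\Omega\setminus Z$ is connected and meets $U$. It suffices to show that it contains no boundary point of $U$. Let $x\in\Omega\setminus Z$ be the limit of points $x_k\in U$.

The set $\Omega\cap\ker\omega_x$ contains $x$, so it spans $\ker\omega_x$. The image of this hyperplane under $y\mapsto\omega_y$ has dimension at least $3$. Hence there is $y\in\Omega\cap\ker\omega_x$ such that $\omega_x$ and $\omega_y$ are linearly independent.

Fix a Euclidean structure on $V$. Let $y_k$ be the projection of $y$ onto $\ker\omega_{x_k}$, and $z_k$ the projection of $x$ onto $\ker\omega_x\cap\ker\omega_{y_k}$. Since $\omega_x\neq0$, we have $y_k\to y$. Since $\omega_x,\omega_y$ are independent and vanish at $x$, we have $z_k\to x$. For large $k$ these points lie in $\Omega\setminus Z$, and
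$$\omega(y_k,x_k)=\omega(z_k,y_k)=\omega(x,z_k)=0 .$$
Three applications of (6) give successively $y_k\in U$, $z_k\in U$ and $x\in U$. □

**Proof of Proposition 4.2.** Applying $\ell_p$ and $\ell_q$ to a linear relation between $w,p,q$ shows that these vectors are independent. We prove existence by induction on $\dim V\ge3$.

*Step 1: dimension three.* Here $\ell_w=0$, so $\ell_x(w)=0$ for every $x\in\Omega$. Let $\omega$ be the skew-symmetric form with kernel $\mathbb Rw$ and $\omega(p,q)=1$. Then $\ell_p\simeq\omega_p$ and $\ell_q\simeq\omega_q$. By (4), $\ell_x$ and $\omega_x$ have the same sign at $p$ and at $q$.

If $x\in\mathbb Rw$, both forms are therefore zero. Otherwise $\ell_x$ vanishes on $\operatorname{span}\{w,x\}=\ker\omega_x$, and $\omega_x$ is non-zero at $p$ or at $q$. So $\ell_x\simeq\omega_x$.

*Step 2: linearity along a hyperplane.* Let $\dim V>3$. Choose a hyperplane $W$ of $V$ with $\{w,p,q\}\subset W\subset\ker\ell_w$. By induction there is a skew-symmetric form $\beta$ on $W$ with $\ell_y|_W\simeq\beta_y$ for $y\in\Omega\cap W$. The set
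$$\Omega_1:=\{y\in\Omega\cap W:\ \beta(y,q)>0\}$$
is an open convex cone of $W$. It contains $p$, and $\beta_y\ne0$ on it. For $y\in\Omega_1$, rescale $\ell_y$ so that $\ell_y|_W=\beta_y$. By (4) and Lemma 2.1 we have $\ell_{ty}\simeq\ell_y$ for $t>0$, and so $\ell_{ty}=t\ell_y$.

We claim that
$$\ell_{y+y'}=\ell_y+\ell_{y'}\quad\text{for all }y,y'\in\Omega_1. \tag{7}$$
Let $N:=\ker\ell_y\cap\ker\ell_{y'}$. If $z\in N\cap\Omega$, then $\ell_z$ vanishes at $y$ and $y'$, hence at $y+y'$, and so $\ell_{y+y'}(z)=0$. The set $N\cap\Omega$ contains $w$, so it spans $N$. Consequently $\ell_{y+y'}=a\ell_y+a'\ell_{y'}$ for some scalars $a,a'$.

If $\beta_y,\beta_{y'}$ are independent, restriction to $W$ gives $a=a'=1$. If they span a line, choose $z\in\Omega_1$ with $\beta_z$ outside that line; this is possible because $\beta$ has rank at least $2$. The independent case gives
$$\ell_{y+y'}+\ell_z=\ell_{y+y'+z}=\ell_y+\ell_{y'+z}=\ell_y+\ell_{y'}+\ell_z,$$
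which proves (7).

Thus $y\mapsto\ell_y$ extends from $\Omega_1$ to a linear map $B:W\to V^*$, and $(By)|_W=\beta_y$ for all $y\in W$.

*Step 3: leaving the hyperplane.* Fix $e\in V\setminus W$. For $y,y'\in W$ and $s,s'\in\mathbb R$, define
$$\omega(y+se,\,y'+s'e):=\beta(y,y')+s'(By)(e)-s(By')(e).$$
This form is skew-symmetric, and $\omega_y=\ell_y$ for $y\in\Omega_1$.

Let $U$ be the open set of those $x\in\Omega\setminus W$ for which $\omega_x$ takes both signs on $\Omega_1$. It is non-empty, because it contains all points of $\Omega\setminus W$ close to $p$. For $x\in U$, the forms $\ell_x$ and $\omega_x$ have the same sign on $\Omega_1$, by (4), and they vanish somewhere on this convex set. Lemma 2.1 gives $\ell_x|_W\simeq\omega_x|_W$. Both forms also vanish at $x\notin W$, so $\ell_x\simeq\omega_x$.

Finally, $\omega(p,q)>0$ and $\omega(w,p)=\omega(w,q)=0$. If $\omega$ has rank $2$, then $V=\operatorname{span}\{p,q\}\oplus\ker\omega$, and hence $w\in\ker\omega$. So Lemma 4.3 applies and completes the induction.

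*Step 4: uniqueness.* Let $\omega'$ be another such form. On the convex cone $\{x\in\Omega:\omega(x,q)>0\}$ write $\omega'_x=c(x)\omega_x$. Additivity gives $c(x)=c(x+x')=c(x')$ whenever $\omega_x,\omega_{x'}$ are independent. Any two points can be compared in this way with a third one, so $c$ is constant and $\omega'=c\,\omega$. □

**Proof of Theorem 4.1.** Let $x_1,\dots,x_k$ be a cycle, and let $\Pi\subset C$ be any polytope containing it. For $x\in\Pi$, Lemma 3.2 provides an affine function $\ell_x$ with the sign of $f(x,\cdot)$ on $\Pi$.

By (1), a strict inequality $f(x,y)>0$ persists when one of its two arguments is moved slightly within $\Pi$. Moving the $x_i$ one at a time, we obtain a cycle in the relative interior $\operatorname{ri}\Pi$. By Lemma 3.3, $\sim$ is not transitive on $\operatorname{ri}\Pi$. So there are $w,p,q\in\operatorname{ri}\Pi$ satisfying (5).

Identify $\Pi$ with $\Pi\times\{1\}\subset E\times\mathbb R$, and affine functions on $\Pi$ with linear forms on its span $V$. Let $\Omega:=\{tx:t>0,\ x\in\operatorname{ri}\Pi\}$ and $\ell_{tx}:=\ell_x$. Proposition 4.2 gives a skew-symmetric biaffine form $\omega$ on $\Pi\times\Pi$ with $\ell_x\simeq\omega_x$ for $x\in\operatorname{ri}\Pi$. By (1), for *every* $m\in\Pi$ the functions $\ell_m$ and $\omega_m$ have the same sign on $\operatorname{ri}\Pi$.

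We now pass to the boundary. Let $x,y\in\Pi$ satisfy $\ell_x(y)>0$, and let $m$ be their midpoint. Then $\ell_x(m)>0>\ell_y(m)$, so $\ell_m(x)<0<\ell_m(y)$. Hence $\ell_m$ vanishes at a point of $\operatorname{ri}\Pi$, and $\ell_m\simeq\omega_m$ by Lemma 2.1. It follows that $\omega(x,y)=-2\omega(m,x)>0$. Exchanging the roles of the families $(\ell_x)$ and $(\omega_x)$ gives the converse implication. By (1) and skew-symmetry, $\operatorname{sgn}f=\operatorname{sgn}\omega$ on $\Pi\times\Pi$.

By Lemma 2.1 and Proposition 4.2, this property and the normalization $\omega(x_1,x_2)=1$ determine $\omega$ on $\Pi\times\Pi$. The forms attached to nested polytopes therefore agree. Every finite subset of $C$ lies in one of these polytopes, so the forms define the required $\omega$ on $C\times C$, and it is unique up to a positive factor. □

The next two examples show that neither (b) nor (c) can be relaxed in the obvious way.

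**Example 4.4.** Convexity of $f(x,\cdot)$ cannot replace (b). On $\mathbb R^2$, the bifunction
$$f(x,y)=x_1y_2-x_2y_1+\|y\|^2-\|x\|^2$$
satisfies (1), and the vertices of an equilateral triangle centred at $0$ form a cycle. But for $x\neq 0$ the zero set of $f(x,\cdot)$ is a circle. □

**Example 4.5.** Non-transitivity of $\prec$ cannot replace (c). Let $C=\mathbb R\times[0,\infty[^2$ and $\varphi_t(y)=y_1-ty_2-t^3y_3$. If $(x_2,x_3)\ne0$, let $h(x)$ be the zero of the strictly decreasing function $t\mapsto\varphi_t(x)$, and put $f(x,\cdot)=\varphi_{h(x)}$. If $x_2=x_3=0$, put $f(x,y)=-x_1(y_2+y_3)$.

Then (a) and (b) hold. Moreover $(-1,0,0)\prec(0,1,1)\prec(1,0,0)$, whereas $(-1,0,0)\sim(1,0,0)$.

For a skew-symmetric biaffine form on a plane, the functions $\omega_x$ span a space of dimension at most $2$, since a skew-symmetric $3\times3$ matrix is singular. But $\varphi_0,\varphi_1,\varphi_2$ are independent on the plane $y_2=1$. By Lemma 2.1, the conclusion of Theorem 4.1 fails. □

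### 4.2. Pseudomonotone operators on open convex sets

Let $C$ be a non-empty open convex subset of a locally convex space $E$. We consider two types of maps $S:C\to E^*$.

- **Type I.** $S(x)=Ax+b$, where $b\in E^*$ and $A:E\to E^*$ is linear with $\langle Ax,y\rangle=-\langle Ay,x\rangle$.
- **Type II.** There is a family $(\varphi_t)_{t\in J}$, $J\subset\mathbb R$, of continuous affine functions such that, for every $x\in C$, the function $t\mapsto\varphi_t(x)$ is strictly decreasing and has a zero $h(x)$. The value $S(x)$ is the linear part of $\varphi_{h(x)}$.

Type II describes normal fields to families of hyperplanes that do not cross in $C$. Such families are familiar from pseudolinear functions [9] and from Dekel's implicit utilities [6].

**Theorem 4.6.** *Let $C$ be a non-empty open convex subset of a locally convex space $E$, and let $T:C\rightrightarrows E^*$ have non-empty values. Then $T$ and $-T$ are pseudomonotone if, and only if, there is a map $S$ of type I or II such that*
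$$T(x)\subset\{cS(x):c>0\}\quad\text{for all }x\in C.$$

**Proof.** For type I we have $\langle S(x),y-x\rangle=\langle S(y),y-x\rangle$. For type II,
$$\operatorname{sgn}\langle S(x),y-x\rangle=\operatorname{sgn}\varphi_{h(x)}(y)=\operatorname{sgn}\big(h(y)-h(x)\big). \tag{8}$$
In both cases (2) follows.

Conversely, assume (2). By Lemma 2.1, the elements of $T(x)$ are positive multiples of each other. Choose $x^*\in T(x)$ and put $f(x,y)=\ell_x(y):=\langle x^*,y-x\rangle$. This bifunction is sign-affine and satisfies (1).

*Case 1: $\sim$ is not transitive.* Take $w,p,q\in C$ as in (5). By Step 1 of the proof of Proposition 4.2, on the section of $C$ by their plane $f(x,y)$ has the sign of $\det(x-w,y-w)$, for a suitable orientation. A small triangle around $w$ is thus a cycle.

Theorem 4.1 gives a form $\omega$, which extends to the affine hull $E$ of $C$. We can write $\omega(x,y)=B(x,y-x)+b(y-x)$, with $B$ skew-symmetric bilinear and $b$ linear. By Lemma 2.1, $B(x,\cdot)+b\simeq x^*$ for $x\in C$. So $B(x,\cdot)+b$ is continuous for $x\in C$ and, by affine combination, for all $x\in E$. Hence $b\in E^*$ and $Ax:=B(x,\cdot)\in E^*$, and we obtain type I.

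*Case 2: $\sim$ is transitive.* If some $\ell_x$ is zero, then all points are equivalent, and $T\equiv\{0\}$ is of type I. So assume that every $\ell_x$ is non-zero. It then takes both signs on $C$.

By Lemma 3.3, the set $I$ of equivalence classes is totally ordered by $\prec$. By Lemma 2.1, $x\sim y$ implies $\ell_x\simeq\ell_y$. Choose one such function $\ell_i$ for each class $i$.

Let $i\prec j$. The convex set $\{(\ell_i(y),\ell_j(y)):y\in C\}$ misses the quadrant $\{(u,v):u<0<v\}$. By separation there are $a,a'\ge0$, not both zero, with $a\ell_i\ge a'\ell_j$ on $C$. Both are positive, because $\ell_i$ and $\ell_j$ take both signs. Thus
$$\Lambda_{ij}:=\{\lambda>0:\ \ell_i\ge\lambda\ell_j\text{ on }C\}$$
is non-empty. It is also compact: a point with $\ell_j>0$ gives an upper bound for $\lambda$, and a point with $\ell_i<0$, where necessarily $\ell_j<0$, gives a positive lower bound.

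Fix $i_0\in I$. We seek numbers $c_i>0$ with $c_{i_0}=1$ and
$$c_i\ell_i\ge c_j\ell_j\ \text{ on }C\quad\text{whenever } i\prec j. \tag{9}$$
On a finite subset of $I$ containing $i_0$ they exist, by rescaling consecutive members. Comparison with $i_0$ confines each $c_i$ to a fixed compact subset of $]0,\infty[$, and the conditions (9) are closed. By Tychonoff's theorem they can all be satisfied together.

For $i\prec j$, the affine function $c_i\ell_i-c_j\ell_j$ is non-negative on the open set $C$ and positive on the class $j$. It is therefore positive on $C$. Fix $y_0\in C$, label the class $i$ by the number $t=-c_i\ell_i(y_0)$, and put $\varphi_t:=c_i\ell_i$. The labelling is strictly increasing, and this family defines the required map of type II. □

The first part of the following corollary extends the theorem of [2] to set-valued operators on locally convex spaces. The second part shows that, in dimension at least two, the form found in [2] is valid on no other open convex domain.

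**Corollary 4.7.** *If $C=E$, then $S$ in Theorem 4.6 can be taken of type I. If $C\ne E$ and $\dim E\ge2$, there is a map of type II on $C$ that is not a pointwise positive multiple of a map of type I.*

**Proof.** An affine function that is positive on $E$ is constant. So if $C=E$, all the $\varphi_t$ have the same linear part, and a map of type II is constant.

If $C\neq E$, take a non-constant continuous affine function $\xi$ that is positive on $C$, and $\eta\in E^*$ independent of its linear part. The family $\varphi_t=\eta-t-e^t\xi$, $t\in\mathbb R$, defines a map of type II. Consider a plane that meets $C$ and on which $(\xi,\eta)$ are coordinates. On this section $h$ takes infinitely many values, and any three of the $\varphi_t$ are independent because $e^t$ is strictly convex. We conclude as in Example 4.5. □

### 4.3. Quasimonotone operators in finite dimension

Condition (3) is preserved when values of $T$ are replaced by $\{0\}$, so some non-degeneracy assumption is natural.

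**Theorem 4.8.** *Let $C\subset\mathbb R^n$ be non-empty, open and convex, and let $T:C\rightrightarrows\mathbb R^n$ be such that $T(x)$ contains a non-zero vector for a dense set of $x\in C$. Then $T$ and $-T$ are quasimonotone if, and only if, there is a map $S\not\equiv0$ of type I or II such that, with $Z:=\{x\in C:S(x)=0\}$,*

(i) *$T(x)\subset\{cS(x):c\ge0\}$ for all $x\in C\setminus Z$, and*

(ii) *the restrictions of $T$ and $-T$ to $Z$ are quasimonotone.*

*The set $Z$ is empty or is the intersection of $C$ with an affine subspace of codimension at least two.*

**Proof.** By (8), a map of type II that vanishes at one point vanishes identically. A non-zero skew-symmetric matrix has rank at least $2$. This proves the last assertion. Since $S$ satisfies (2), conditions (i) and (ii) imply (3).

Conversely, assume (3). Let $L(x)$ be the set of all limits of $x_k^*/\|x_k^*\|$, where $x_k\to x$ and $0\ne x_k^*\in T(x_k)$. The map $L$ has non-empty values in the unit sphere, has closed graph in $C\times\mathbb R^n$, and satisfies (3). Call $x$ *regular* if $L(x)$ is a singleton, and *singular* otherwise.

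*Step 1. If $L(y)=\{v\}$, $u\in L(x)$ and $\langle u,y-x\rangle=0$, then $\langle v,y-x\rangle=0$.*

For small $s$ take $v_s\in L(y+su)$. Then $v_s\to v$ as $s\to0$, and (3) gives $s\langle v_s,y+su-x\rangle\ge0$. Let $s\to0$ from both sides.

*Step 2. Generic points.* For a non-empty open set $O\subset C$, put
$$Z(O):=\{y\in\mathbb R^n:\ \langle m,y-x\rangle=0\text{ for all }x\in O,\ m\in L(x)\}.$$
This is a proper, possibly empty, affine subspace. Call a point of $C$ *generic* if it lies in no $Z(O)$. It suffices to let $O$ run through a countable base. Hence generic points are dense, and a line through a generic point contains only countably many non-generic points of $C$.

Let $y$ be singular, with $v\neq v'$ in $L(y)$. The cone
$$\Gamma:=\{d:\langle v,d\rangle\langle v',d\rangle<0\}$$
is open, symmetric and non-empty. Put $O_y:=C\cap(y+\Gamma)$. By (3), $y\in Z(O_y)$. In particular, generic points are regular.

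*Step 3. If $y$ is singular, $z$ is generic and $L(z)=\{u\}$, then $\langle u,z-y\rangle=0$.*

The cone $\Gamma$ contains a basis $d_1,\dots,d_n$, and $\max_i|\langle u,d_i\rangle|$ has a positive lower bound over all unit vectors $u$. Assume first that $z$ is close to $y$, and suppose that $\delta:=\langle u,z-y\rangle\neq0$. For a maximizing index $i$, the point $y+\delta d_i/\langle u,d_i\rangle$ lies in $O_y$. It also lies in the hyperplane
$$H:=\{x:\langle u,x-z\rangle=0\}.$$

Let $z':=(y+z)/2$ and $u'\in L(z')$. Since $z$ is generic, for a dense set of $x\in O_y$ there is $m\in L(x)$ with $\langle m,x-z\rangle\ne0$. As $\langle m,x-y\rangle=0$, we have $\langle m,x-z'\rangle=\frac12\langle m,x-z\rangle$. Applying (3) to the pairs $(x,z)$ and $(x,z')$ gives
$$\langle u,x-z\rangle\,\langle u',x-z'\rangle\ge0 .$$
By density this holds on all of $O_y$. The first factor changes sign across $H\cap O_y$, so the second one vanishes there, and hence on $H$. The zero set of the second factor is thus $H$, and $z'\in H$. This contradicts $\delta\ne0$.

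For an arbitrary generic $z$, choose a generic $z''\in\,]y,z[$ close to $y$. The element of $L(z'')$ is orthogonal to $z-y$, and by Step 1 so is $u$.

*Step 4. Conclusion.* Let $S_0(x)$ be the element of $L(x)$ if $x$ is regular, and $S_0(x):=0$ otherwise. We check (2) for $S_0$. For two regular points it follows from (3) and Step 1. For two singular points it is trivial. If $x$ is regular and $y$ is singular, we approximate $x$ by generic points, and Step 3 gives $\langle S_0(x),y-x\rangle=0$.

By Theorem 4.6, $S_0$ is a pointwise positive multiple of a map $S$ of type I or II, and $S\not\equiv0$. Condition (i) follows from the definition of $L$, and (ii) is obvious. □

**Example 4.9.** Theorem 4.8 does not extend to all normed spaces. Let $C=E$ be the space of finitely supported sequences with the $\ell^2$ norm. Let $k(x)$ be the last index with $x_{k(x)}\neq0$, with $k(0)=0$, and put $T(x)=e_{k(x)+1}$. One of the two factors in (3) is always zero.

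Suppose that $S\not\equiv0$ is of type I or II and satisfies (i). By the proof of Corollary 4.7, $S$ is affine. Take $x$ with $S(x)\ne0$ and put $k=k(x)$. For small $t\neq0$, the functional $S(x+te_{k+1})$ is still positive at $e_{k+1}$. This contradicts (i), because $T(x+te_{k+1})=e_{k+2}$. □

## 5. Applications

### 5.1. Quasi-variational inequality problems

Let $X\subset E$, $K:X\rightrightarrows C$ and $P:E\rightrightarrows X$. Put
$$M(x):=\{z\in K(x):\ \langle y^*,z-y\rangle\le0\text{ for all }y\in K(x),\ y^*\in T(y)\}.$$
Following [1], $x$ is a *$P$-solution* of the Minty problem if $x\in P(z)$ for some $z\in M(x)$. For the Stampacchia problem one asks instead that $x\in P(z)$, $z\in K(x)$, and some $z^*\in T(z)$ satisfy $\langle z^*,y-z\rangle\ge0$ for all $y\in K(x)$. If $T$ has non-empty values and satisfies (2), the two notions coincide.

For open $C$, Theorem 4.6 identifies these problems. For type I, $M(x)$ is the set of optimal strategies of a symmetric biaffine zero-sum game on $K(x)$. For type II, it is the set of minimizers of $h$ on $K(x)$.

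Corollary 5.3 of [1] assumes the finite intersection property on each $K(x)$, and the closedness of
$$F:=\{(x,y):\ \langle x^*,y-x\rangle\le0\text{ for all }x^*\in T(x)\}.$$
The first assumption follows from pseudomonotonicity by a known argument, see [4]. The classification allows us to remove the second one in barrelled spaces, and in particular in Banach and Fréchet spaces.

**Theorem 5.1.** *Let $E$ be a barrelled locally convex space, $C\subset E$ be open and convex, and $X\subset E$ be non-empty and closed. Assume that*

(a) *$T:C\rightrightarrows E^*$ has non-empty values, and $T$ and $-T$ are pseudomonotone,*

(b) *$P$ is upper semicontinuous with non-empty closed convex values,*

(c) *$K$ is lower semicontinuous, with closed graph and non-empty convex values,*

(d) *$K(X)$ is contained in a compact set $D\subset C$.*

*Then a $P$-solution exists if, and only if, there is a non-empty compact convex set $Y\subset X\times E$ that meets $P(z)\times M(x)$ for every $(x,z)\in Y$. In particular, one exists if $X$ and $D$ are compact and convex.*

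**Proof.** We first show that $F\cap(D\times D)$ is closed. Let $S$ be given by Theorem 4.6.

For type I we use the Hellinger–Toeplitz argument. The identity $\langle Ax,y\rangle=-\langle Ay,x\rangle$ shows that $A(D)$ is pointwise bounded, hence equicontinuous. If $(x_i,y_i)\to(x,y)$ in $D\times D$, then
$$\langle Ax_i,y_i\rangle-\langle Ax,y\rangle=\langle Ax_i,y_i-y\rangle-\langle Ay,x_i-x\rangle\to0 .$$
So $\langle S(x),y-x\rangle$ is continuous on $D\times D$.

For type II, let $h(x)<h(y)$ and $t:=h((x+y)/2)$. Then $h(x)<t<h(y)$. The conditions $\varphi_t(x')<0<\varphi_t(y')$ define a neighbourhood of $(x,y)$ that misses $F$, by (8).

The rest follows the scheme of [1]. By (c) and (d), $M$ has closed graph and convex values, and by (b) so does $P$. If $Y$ exists, the Kakutani–Fan–Glicksberg theorem [8] gives a fixed point of $(x,z)\mapsto(P(z)\times M(x))\cap Y$, and thus a $P$-solution. For the converse, take $Y$ to be a singleton.

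Finally, each $M(x)$ is non-empty. Indeed, let $z$ be a convex combination of $y_1,\dots,y_k\in K(x)$. Then $\langle S(z),y_i-z\rangle\ge0$ for some $i$, and so $\langle S(y_i),z-y_i\rangle\le0$. The KKM lemma and the compactness of $K(x)$ give $M(x)\ne\emptyset$. Hence $Y=X\times D$ is admissible when $X$ and $D$ are compact and convex. □

**Example 5.2.** Barrelledness cannot be omitted. Let $E$ be $\ell^2$ with its weak topology and orthonormal basis $e_0,e_1,\dots$. Put $T(x)=Ax+e_0$, where $Ae_0=0$, $Ae_{2k-1}=e_{2k}$ and $Ae_{2k}=-e_{2k-1}$ for $k\ge1$.

Let $a(t)$, $0<t\le1$, be a norm continuous path of unit vectors with $a(t)\in\operatorname{span}\{e_k,e_{k+1}\}$ for $\frac1{k+1}\le t\le\frac1k$. Put $a(t)=0$ for $t\le0$. Then $a$ is weakly continuous. Define
$$X=[-e_0,e_0],\qquad K(te_0)=[\,a(t),\ e_0-2Aa(t)\,],$$
and let $P(z)$ be the point of $X$ nearest to $(1-2\langle e_0,z\rangle)e_0$. Assumptions (a)–(d) hold, with $C=E$ and $D$ a closed ball.

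On the segment $[p,q]=K(te_0)$, the function $\langle T(\cdot),q-p\rangle$ is constant and equals $1-2\|a(t)\|^2$. For $t\le0$ we get $M(te_0)=\{0\}$, but $P(0)=e_0$. For $t>0$ we get $M(te_0)=\{q\}$, but $P(q)=-e_0$. So there is no $P$-solution. □

### 5.2. Non-transitive preferences

Let $\succ$ be an asymmetric relation on a convex set $C$. Write $p\sim q$ if neither $p\succ q$ nor $q\succ p$, and $p\succsim q$ if $p\succ q$ or $p\sim q$. Fishburn's first two axioms [7] are the following.

- *Continuity.* If $p\succ q\succ r$, then $q\sim m$ for some $m\in\,]p,r[$.
- *Dominance.* Let $m=\lambda q+(1-\lambda)r$ with $0<\lambda<1$. If $p\succ q$ and $p\succsim r$, then $p\succ m$. If $q\succ p$ and $r\succsim p$, then $m\succ p$. If $p\sim q$ and $p\sim r$, then $p\sim m$.

He obtains a skew-symmetric bilinear representation by adding a third axiom, symmetry. The planar picture used in Step 1 of Proposition 4.2, where all indifference lines pass through one point, goes back to his analysis of cyclic triples.

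**Corollary 5.3.** *Let $\succ$ satisfy continuity and dominance. If there is a cycle $p_1\succ p_2\succ\dots\succ p_k\succ p_1$, then there is a skew-symmetric biaffine form $\omega$, unique up to a positive factor, such that*
$$p\succ q\iff\omega(p,q)>0\qquad\text{for all }p,q\in C .$$

**Proof.** Let $f(p,q)$ be $1$, $0$ or $-1$ according as $p\succ q$, $p\sim q$ or $q\succ p$. Then (1) holds, the two axioms make $f$ sign-affine, and $f$ has a cycle. Apply Theorem 4.1. □

By Example 4.5, the cycle cannot be replaced by a mere failure of transitivity.
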